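# WHEN DISTRIBUTED LEARNING WITH RANDOM FEATURES REVEALS ITS DATA: EXACT THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The communication strategy of Liu, Liu and Wang (2021) for distributed ridge regression with random features exchanges gradients and Newton directions instead of samples. We ask after how many rounds these messages determine the samples. For $M$ random Fourier features and $k\ge M$ local inputs in $\mathbb R^d$, we show that $p\le M/2$ rounds almost surely determine every input if $(2p-1)(M-p+1)>kd$, and determine none if the reverse strict inequality holds. We then find the thresholds for an observer who sees only aggregated messages, or only the global models. Above these thresholds, the observer also learns which inputs share a machine. Finally, we derive all three results from one all-or-nothing law, valid for every protocol that treats the machines symmetrically and applies arithmetic operations to their local least squares statistics. The results concern identifiability in exact arithmetic.

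## 1 INTRODUCTION

Divide-and-conquer (Zhang et al., 2015) and random features (Rahimi & Recht, 2007) are two standard ways to scale up kernel ridge regression. Liu et al. (2021) combine them and add rounds of communication, which allow more machines at the optimal learning rate. Their method is called DKRR-RF-CM. They argue that it protects privacy better than the strategy of Lin et al. (2020), because the inputs are never transmitted.

At first sight the protection looks strong. A machine typically holds more samples than there are features, and it reports only on quadratic statistics of its feature matrix. Rotating the samples leaves these statistics unchanged, so they cannot determine an unconstrained feature matrix. However, Fourier feature vectors lie on a $d$-dimensional surface, and each round places new equations on the same points. The equations are strongly dependent, and their coefficients are themselves functions of the data.

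This paper determines when these equations have only one solution. It makes three contributions. Firstly, we give the threshold for the server. With $n$ samples, order $\sqrt n$ machines and order $\sqrt n$ features, it is reached after $\mathcal O(d)$ rounds, independently of $n$. Secondly, we give the thresholds for aggregated messages and for global models. These can determine the inputs even when the pooled sufficient statistics determine none of them. Finally, we show that for a general class of protocols the answer is decided by comparing one Jacobian rank with the number of unknown input coordinates.

**Related Work**

*Distributed learning.* The iteration in DKRR-RF-CM is the averaged Newton method known for quadratic losses as DANE (Shamir et al., 2014) or GIANT (Wang et al., 2018). Attacks on federated least squares can recover local models (Driouich et al., 2022) or aggregate ridge statistics (Quan & Montana, 2026). Secure aggregation (Bonawitz et al., 2017) hides individual messages but reveals their sums.

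*Data reconstruction.* Zhu et al. (2019) demonstrated reconstruction from gradients empirically. Wang et al. (2023) prove that one gradient of a wide network reveals a batch of size $\tilde{\mathcal O}(d^{1/4})$. Iurada et al. (2025) study approximate reconstruction from the span of the random feature vectors, for $k=\mathcal O(d)$ and $M\gg kd\log^2d$. The closest exact result is due to Amir et al. (2023). It implies that $\sum_iy_i\phi_M(\mathbf x_i)$, the first message of DKRR-RF-CM up to a factor, determines the measure $\sum_iy_i\delta_{\mathbf x_i}$ when $M\ge2k(d+1)+1$. These last two results need more features than unknown coordinates, so they do not reach the regime $k\ge M$.

## 2 BACKGROUND

The data set $\mathcal D=\{(\mathbf x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\mathbb R$ is split into $m$ parts $\mathcal D_j$ of size $k=n/m$. We write $X=(\mathbf x_1,\dots,\mathbf x_n)$ and $y=(y_1,\dots,y_n)^{\mathrm T}$.

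**Random Fourier Features.** Let
$$\phi_M(\mathbf x)=\sqrt{2/M}\,\big(\cos(\omega_a\cdot\mathbf x+\theta_a)\big)_{a=1}^M .$$
The frequencies $\omega_a$ are drawn from a spectral density and the phases $\theta_a$ are uniform on $[0,2\pi]$, all independently. Almost surely,

$$\text{the coordinates of the }\omega_a\text{ and the numbers }\theta_a/\pi\text{ are algebraically independent over }\mathbb Q.\tag{1}$$

We fix any features satisfying (1). Define $M\times n$ matrices by $\alpha_{ai}=\omega_a\cdot\mathbf x_i+\theta_a$ and $F_{ai}=\cos\alpha_{ai}$. Let $F_j$ and $\mathbf y_j$ be the parts of $F$ and $y$ held by machine $j$. For $\lambda>0$, its local statistics are
$$H_j=\frac{2}{Mk}F_jF_j^{\mathrm T}+\lambda I,\qquad b_j=\frac1k\sqrt{\frac2M}\,F_j\mathbf y_j .$$
Let $H$, $P$ and $b$ be the averages over $j$ of $H_j$, $H_j^{-1}$ and $b_j$.

**DKRR-RF-CM.** Algorithm 1 of Liu et al. (2021) starts from $w^0=0$. For $t=0,\dots,p-1$ it computes
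$$g_j^t=H_jw^t-b_j,\qquad g^t=\frac1m\sum_jg_j^t,\qquad\beta_j^t=H_j^{-1}g^t,\qquad w^{t+1}=w^t-\frac1m\sum_j\beta_j^t .\tag{2}$$
Machine $j$ sends $g_j^t$ and $\beta_j^t$. The server broadcasts $g^t$ and $w^{t+1}$.

## 3 VIEWS OF A PROTOCOL

An observer knows the features, $\lambda$, $m$ and $k$. We distinguish three views of (2):

- The **server view** consists of all messages.
- The **broadcast view** consists of $g^0,\dots,g^{p-1}$ and $w^1,\dots,w^p$. It is what secure aggregation leaves visible.
- The **model view** consists of $w^1,\dots,w^p$ only.

A view **determines the inputs** if every data set of the same size with the same view has the same inputs up to order. The competing inputs and labels are unrestricted. A view **determines no input** if there are data sets arbitrarily close to $\mathcal D$ that have the same view and contain none of the true inputs.

"Almost every data set" refers to Lebesgue measure. Our conclusions therefore hold almost surely whenever $(\mathbf x,y)$ has a density.

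**General protocols.** Let $\mathcal G\subset O(n)$ be the group generated by orthogonal transformations of the $k$ samples within each machine and by permutations of the machines. A **symmetric view** is a vector $\tau(F,y)$ of real rational functions such that
$$\tau(FQ,Q^{\mathrm T}y)=\tau(F,y)\quad\text{for all }Q\in\mathcal G .$$
Every rational function of $(H_j,b_j)_{j\le m}$ that is symmetric in the machines qualifies. Examples include the global iterates of gradient descent, conjugate gradients, consensus ADMM and federated averaging with full-batch local steps.

Treating the entries of $F$ as free variables, define the **leakage dimension** by the generic ranks
$$\ell(\tau)=\operatorname{rank}\frac{\partial\tau}{\partial(F,y)}-\operatorname{rank}\frac{\partial\tau}{\partial y}.$$
This definition does not involve the map from inputs to features.

## 4 THEORETICAL ANALYSIS

### 4.1 THRESHOLDS FOR DKRR-RF-CM

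**Theorem 1.** *Suppose that $k\ge5$, $m\ge2\lceil M/k\rceil$ and $2p\le\min(k,M)$. Let*
$$\ell_{\rm S}=(2p-1)(M-p+1)+(M-k)_+ .$$
*The following hold for almost every data set.*

*(i) If $\ell_{\rm S}>kd$, the server view determines the inputs of each machine. If also $k\le M$, it determines their labels.*

*(ii) If $\ell_{\rm S}<kd$, the server view determines no input.*

**Remark 1.** Fix $d$ and take $M\asymp\sqrt n$. Theorem 3 of Liu et al. (2021) allows $m\asymp n^{(p+1)/(2p+4)}$ machines. At that value, $k\asymp n^{1/2+1/(2p+4)}$ and $\ell_{\rm S}\asymp p\sqrt n$, so the transition occurs at
$$p=\Big(\frac12+o(1)\Big)\frac{\log n}{\log\log n}.$$
Their guarantee reaches $m\asymp\sqrt n$ only after order $\log n$ rounds. With that many machines, a bounded number of rounds already determines all inputs.

Aggregation delays the transition.

**Theorem 2.** *Suppose that $k\ge5$, $m\ge2\lceil M/k\rceil$ and $p\le M+1$. Let*
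$$\ell=(2p-1)M-(p-1)^2\ \text{ for the broadcast view},\qquad\ell=(p-1)M\ \text{ for the model view}.$$
*The following hold for either view and almost every data set.*

*(i) If $\ell>nd$, the view determines the inputs and their partition among the machines, up to renaming the machines.*

*(ii) If $\ell<nd$, the view determines no input.*

### 4.2 A THRESHOLD FOR ALL SYMMETRIC VIEWS

Both theorems follow from the next result.

**Theorem 3.** *Let $k\ge5$ and $m\ge1$, and let $\tau$ be a symmetric view. The following hold for almost every data set.*

*(i) If $\ell(\tau)>nd$, then $\tau$ determines the inputs.*

*(ii) If $\ell(\tau)<nd$, then $\tau$ determines no input.*

Part (ii) is a dimension count. The substance is part (i): one surplus equation excludes all competing inputs, however far they are from the true ones.

**Remark 2 (The cost of the Newton step).** Suppose $n\ge M$. The pooled statistics $(H,b)$ have leakage dimension at most $M(M+1)/2$. Hence a method that uses only aggregated gradients determines no input when $nd>M(M+1)/2$, whatever the number of rounds. The broadcasts of DKRR-RF-CM reach $\ell=M(M+1)$. In the range
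$$M(M+1)/2<nd<M(M+1),$$
the local Newton steps therefore eventually reveal inputs that the pooled sufficient statistics would leave undetermined.

### 4.3 COMPARED WITH THE RELATED WORK

Table 1: Conditions for exact identification of the inputs.

| Observation | Condition | Data sets | Allows $k\ge M$ |
|---|---|---|---|
| First message (Amir et al., 2023) | $M\ge2k(d+1)+1$ | all, as signed measures | no |
| Server view (Theorem 1) | $(2p-1)(M-p+1)+(M-k)_+>kd$ | almost all | yes |
| Broadcast view (Theorem 2) | $(2p-1)M-(p-1)^2>nd$ | almost all | yes |
| Model view (Theorem 2) | $(p-1)M>nd$ | almost all | yes |
| Any symmetric view (Theorem 3) | $\ell(\tau)>nd$ | almost all | yes |

In the last four rows, reversing the strict inequality leaves every input undetermined. Our guarantees are qualitative, whereas Wang et al. (2023) and Iurada et al. (2025) give quantitative estimates in their overparameterized settings.

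**Novelty and Proof Techniques.** The argument of Amir et al. (2023) uses fresh random parameters for each measurement. Here up to order $M^2$ adaptive measurements share the same $M$ features, so a different argument is needed. It has three steps.

(a) Changing the sign of one angle $\alpha_{ai}$ preserves $F$, and hence the entire run of the protocol, but flips one derivative. This separates the tangent directions from the adaptivity. The Jacobian rank then follows from the transversal theorem of Rado (1942).

(b) The functional transcendence theorem of Ax (1971) forces any competing inputs to be affine functions of the true ones. Extracting rational linear relations from surplus equations in this way is standard in the theory of unlikely intersections (Zilber, 2002).

(c) Rotation invariance constrains the Fourier support of the view, and this forces the affine map to be a permutation.

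## 5 EXAMPLES

**A numerical instance.** Take $n=10^4$, $M=200$, $d=6$ and $m=25$, so that $kd=2400$. After six rounds $\ell_{\rm S}=2145$, and the server view determines no input. After seven rounds $\ell_{\rm S}=2522$, and it determines all of them.

**The features matter.** The simulations of Liu et al. (2021) use spline features that are quadratic on each of $M+1$ subintervals of $[0,1]$. The samples in one interval enter $(H_j,b_j)$ only through $\sum x_i^s$ for $s\le4$ and $\sum y_ix_i^s$ for $s\le2$. Five distinct interior points can be moved, with their labels adjusted, while preserving these sums. So for $k>4(M+1)$, no number of rounds determines all the inputs.

**Counting alone does not give uniqueness.** For $n=4$, consider the statistics $\tau_a=\sum_{i<l}F_{ai}F_{al}$, $a\le M$. They are permutation invariant and algebraically independent. The product formula for cosines shows that they are unchanged when the four inputs are reflected through their centroid, however large $M$ is.

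## 6 CONCLUSION

For symmetric least squares protocols with random Fourier features, the inputs pass from all undetermined to all determined when the leakage dimension crosses the number of input coordinates. We computed this dimension for three views of DKRR-RF-CM.

The results have limits. We give no efficient reconstruction algorithm and no bound on the numerical precision required. Failure of exact identification below the threshold does not rule out approximate reconstruction or membership inference. Equality at the threshold and local sample sizes $k\le4$ are not covered.

## REFERENCES

T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In *NeurIPS*, 2023.

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. In *ACM CCS*, 2017.

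I. Driouich, C. Xu, G. Neglia, F. Giroire, and E. Thomas. Local model reconstruction attacks in federated learning and their uses. arXiv:2210.16205, 2022.

H. Federer. *Geometric Measure Theory*. Springer, 1969.

L. Iurada, S. Bombari, T. Tommasi, and M. Mondelli. A law of data reconstruction for random features (and beyond). arXiv:2509.22214, 2025.

S.-B. Lin, D. Wang, and D.-X. Zhou. Distributed kernel ridge regression with communications. *JMLR*, 21, 2020.

Y. Liu, J. Liu, and S. Wang. Effective distributed learning with random features: Improved bounds and algorithms. In *ICLR*, 2021.

Y. Quan and G. Montana. Client-side probing of deleted ridge statistics in federated unlearning. arXiv:2609.04475, 2026.

R. Rado. A theorem on independence relations. *Quarterly Journal of Mathematics*, 13:83–89, 1942.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NeurIPS*, 2007.

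O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. In *ICML*, 2014.

S. Wang, F. Roosta-Khorasani, P. Xu, and M. W. Mahoney. GIANT: Globally improved approximate Newton method for distributed optimization. In *NeurIPS*, 2018.

Z. Wang, J. D. Lee, and Q. Lei. Reconstructing training data from model gradient, provably. In *AISTATS*, 2023.

Y. Zhang, J. Duchi, and M. Wainwright. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. *JMLR*, 16:3299–3340, 2015.

L. Zhu, Z. Liu, and S. Han. Deep leakage from gradients. In *NeurIPS*, 2019.

B. Zilber. Exponential sums equations and the Schanuel conjecture. *Journal of the London Mathematical Society*, 65:27–44, 2002.

## A APPENDIX: NOTATION AND PRELIMINARY

Let $\Omega$ be the $M\times d$ matrix with rows $\omega_a$, and let $\mathcal L=\{\Omega Z:Z\in\mathbb R^{d\times n}\}$. Exponentials and cosines of matrices are taken entrywise. Put $T(X,y)=\tau(\cos\alpha(X),y)$, defined on the open set $O$ where the denominators do not vanish. Let $J_\alpha$ and $J_y$ be the Jacobians of $\tau(\cos\alpha,y)$ in the free variables $\alpha$ and $y$.

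We use three classical results.

- **Ax (1971, Theorem 3).** If complex-valued analytic functions $z_1,\dots,z_s$ on a ball are $\mathbb Q$-linearly independent modulo constants, then $\operatorname{trdeg}_{\mathbb C}\mathbb C(z,e^z)$ is at least $s$ plus the generic rank of their Jacobian.
- **Rado (1942).** A finite family of finite sets of vectors has linearly independent representatives if and only if the union of any $s$ of the sets spans dimension at least $s$.
- **Sard's theorem (Federer, 1969, 3.4.3).** For $s\ge1$, a smooth map sends the set where its rank is below $s$ to a set of $s$-dimensional Hausdorff measure zero.

**Lemma 1.** *For every integer $N\ge1$, the functions $e^{\mathrm i\alpha_{ai}(X)/N}$ and $y_i$ are algebraically independent over $\mathbb C$ on every ball. In particular, a nonzero polynomial in $(e^{\mathrm i\alpha},y)$ or in $(F,y)$ is nonzero at almost every data set.*

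*Proof.* By (1), distinct monomials in the exponentials are distinct characters of $X$, and so are linearly independent. A nonzero analytic function has a null zero set. □

A **local symmetry** is an analytic diffeomorphism $h:(X,y)\mapsto(X',y')$ from a ball in $O$ onto an open subset of $O$, such that $T\circ h=T$. We write $\alpha'=\alpha(X')$ and $F'=\cos\alpha'$.

**Lemma 2.** *Suppose that $T$ is nonconstant. For almost every $z\in O$, each $z'\in O$ with $T(z')=T(z)$ equals $h(z)$ for some local symmetry $h$.*

*Proof.* Let $s$ be the generic rank of $dT$. It is attained on an open set $O_0$ of full measure. By the constant rank theorem, $O_0$ is covered by countably many open sets $B$ on which $T$ is a submersion onto an $s$-dimensional analytic submanifold $T(B)$.

Let $Y$ consist of $T(O\setminus O_0)$ and of all points where two manifolds $T(B)$ and $T(B')$ meet with different germs. The first set is null for $s$-dimensional Hausdorff measure, by Sard's theorem. So is the second, since for each pair it lies locally in the zero set of a nonzero analytic function on $T(B)$. Hence $T^{-1}(Y)$ is Lebesgue null.

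If $T(z)=T(z')\notin Y$, then $T$ is a submersion at both points onto the same germ of a manifold. The normal form of a submersion gives $h$. □

## B APPENDIX: PROOF OF THEOREM 3

In Sections B.1–B.3 we assume that $\ell=\ell(\tau)>nd$.

### B.1 THE RANK OF THE JACOBIAN

Over the field $\mathbb R(F,y)$, let $v_{ai}$ be the class of $\partial\tau/\partial F_{ai}$ modulo the span of the vectors $\partial\tau/\partial y_l$. The $v_{ai}$ span a space of dimension $\ell$.

The permutations in $\mathcal G$ act transitively on the samples and preserve generic ranks. Hence whether $v_{ai}\ne0$ depends only on $a$, and we call such a row $a$ **active**. Since $\ell>nd$, there are at least $d+1$ active rows.

**Proposition 1.** *Let $E\in\mathbb Q^{M\times n}$ have a nonzero entry in an active row. Then $E\notin\mathcal L$. Moreover, for generic $(\alpha,y)$, no nonzero $\xi\in\mathcal L\oplus\mathbb RE$ satisfies $J_\alpha\xi\in\operatorname{range}J_y$.*

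*Proof.* For $I\subset[n]$, let $r(I)$ be the dimension spanned by the $v_{ai}$ with $i\in I$. Put $\delta_i=r([i])-r([i-1])$. Submodularity gives $r(I)\ge\sum_{i\in I}\delta_i$. As in Shearer's inequality, we average this over the images of $I$ under the permutations in $\mathcal G$, and obtain
$$r(I)\ge|I|\,\ell/n>d|I|\qquad\text{for }I\ne\emptyset .\tag{3}$$

Let $E_{a_0i_0}\ne0$ with $a_0$ active. Consider the family consisting of $d$ copies of $\{v_{ai}:a\le M\}$ for each $i$, together with the singleton $\{v_{a_0i_0}\}$. By (3), it satisfies Rado's condition. We obtain a set $K\subset[M]\times[n]$ that indexes independent vectors and contains $(a_0,i_0)$. Its section $K_i$ in column $i$ has $d$ elements, except that $|K_{i_0}|=d+1$.

Let $B$ be the $Mn\times(nd+1)$ matrix of the map $(Z,c)\mapsto\Omega Z+cE$. Its minor on the rows $K$ is
$$\det B_K=\pm\prod_{i\ne i_0}\det\Omega_{K_i}\cdot\sum_{a\in K_{i_0}}\pm E_{ai_0}\det\Omega_{K_{i_0}\setminus\{a\}} .$$
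This is a nonzero polynomial in $\Omega$ with rational coefficients, so it does not vanish, by (1). In particular, $E\notin\mathcal L$.

Fix a generic $(F,y)$ with all $|F_{ai}|<1$. For each sign matrix $\sigma$, the angles $\alpha_{ai}=\sigma_{ai}\arccos F_{ai}$ give the same $F$, and hence the same vectors $v_{ai}$. By the Cauchy–Binet formula, the exterior product of the columns of $J_\alpha B$, taken modulo $\operatorname{range}J_y$, equals
$$\pm\sum_{|K'|=nd+1}\ \prod_{e\in K'}\Big(\sigma_e\sqrt{1-F_e^2}\Big)\,\det B_{K'}\bigwedge_{e\in K'}v_e .$$
The functions $\sigma\mapsto\prod_{e\in K'}\sigma_e$ are linearly independent, and the coefficient for $K'=K$ is nonzero. So the exterior product is nonzero for some $\sigma$. The conclusion is the nonvanishing of a minor that is rational in $(e^{\mathrm i\alpha},y)$, and it therefore holds generically. □

### B.2 LOCAL SYMMETRIES ARE AFFINE

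Fix a set $\mathcal A$ of $d+1$ active rows. Up to scale, their frequencies satisfy exactly one linear relation,
$$\sum_{a\in\mathcal A}\nu_a\omega_a=0,\qquad\nu_a=\pm\det\Omega_{\mathcal A\setminus\{a\}}\neq0 .\tag{4}$$

**Proposition 2.** *Every local symmetry satisfies $\mathbf x_i'=\sum_lR_{il}\mathbf x_l+\mathbf t_i$ for an invertible $R\in\mathbb Q^{n\times n}$ and constant vectors $\mathbf t_i$.*

*Proof.* Let $\mathcal R$ be the space of $C\in\mathbb Q^{M\times n}$ for which $\langle C,\alpha'\rangle$ is a rational linear combination of the $\alpha_{ai}$ plus a constant. Let $\mathcal N=\mathcal R^\perp\subset\mathbb R^{M\times n}$, and put
$$s=\dim\mathcal N,\qquad s_0=\dim(\mathcal L\cap\mathcal N),\qquad\mathbb K=\mathbb C(X,X',y,e^{\mathrm i\alpha},e^{\mathrm i\alpha'}).$$

Modulo constants, the entries of $\alpha$ and $\alpha'$ span a $\mathbb Q$-space of dimension $Mn+s$. Let $\varrho$ be the Jacobian rank of $(X,X')$. Ax's theorem, applied to a basis chosen among these entries, gives
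$$\operatorname{trdeg}\mathbb C(X,X',e^{\mathrm i\alpha},e^{\mathrm i\alpha'})\ge Mn+s+\varrho .$$
Adjoining $y$ raises the Jacobian rank from $\varrho$ to $nd+n$, and raises the transcendence degree by at least as much. Thus
$$\operatorname{trdeg}\mathbb K\ge Mn+s+nd+n.\tag{5}$$

Suppose that some rational $E\in\mathcal N$ has a nonzero entry in an active row. We bound the same transcendence degree from above, in three parts.

First, the linear forms $X'\mapsto\langle C,\Omega X'\rangle$ with $C\in\mathcal R$ take values in $\mathbb C(X)$, and their common kernel has dimension $s_0$. So $\operatorname{trdeg}\mathbb C(X,X')\le nd+s_0$.

Second, $\mathbb K_0=\mathbb C(e^{\mathrm i\alpha},y)$ has transcendence degree $Mn+n$.

Third, the transcendence degree of $\mathbb K_1=\mathbb K_0(e^{\mathrm i\alpha'})$ over $\mathbb K_0$ is the dimension of the space of derivations $\partial$ of $\mathbb K_1$ that vanish on $\mathbb K_0$. Such a derivation is determined by the matrix
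$$\xi_{ai}=\partial(e^{\mathrm i\alpha'_{ai}})/(\mathrm i\,e^{\mathrm i\alpha'_{ai}}).$$
For $C\in\mathcal R$, a positive integer power of $e^{\mathrm i\langle C,\alpha'\rangle}$ lies in $\mathbb K_0$. Hence $\xi\in\mathcal N\otimes\mathbb K_1$. Extend $\partial$ to $\mathbb K_1(y')$ and apply it to $\tau(F',y')=\tau(F,y)$, whose entries lie in $\mathbb K_0$. This gives $J_\alpha\xi+J_y\,\partial y'=0$ at $(\alpha',y')$.

Since $h$ is open, $(e^{\mathrm i\alpha'},y')$ is algebraically independent by Lemma 1, so the minor in Proposition 1 does not vanish there. The space of possible $\xi$ therefore meets $((\mathcal L\cap\mathcal N)\oplus\mathbb RE)\otimes\mathbb K_1$ only in zero. Its dimension is at most $s-s_0-1$.

The three bounds add up to $Mn+s+nd+n-1$, which contradicts (5). Since $\mathcal N$ is spanned by rational matrices, all its elements vanish on the active rows. Equivalently, for every active $a$,
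$$\omega_a\cdot\mathbf x_i'=\sum_{c,l}R^{il}_{ac}\,\omega_c\cdot\mathbf x_l+\text{const},\qquad R^{il}_{ac}\in\mathbb Q .$$

By (4), $\sum_{a\in\mathcal A}\sum_cR^{il}_{ac}\nu_a\omega_c=0$ for all $i,l$. By (1), this is a polynomial identity in $\Omega$. The term $\nu_a\omega_c$ has multidegree $\mathbf 1_{\mathcal A}-e_a+e_c$ in the rows of $\Omega$, and for $c\ne a$ no other term has that multidegree. Thus $R^{il}_{ac}=0$ for $a\in\mathcal A$ and $c\ne a$.

The uniqueness of (4) now shows that $R^{il}_{aa}$ has a common value $R_{il}$ for $a\in\mathcal A$. These $\omega_a$ span $\mathbb R^d$, which gives the stated formula. The matrix $R$ is invertible because $h$ is a diffeomorphism. □

Writing $\alpha_a\in\mathbb R^n$ for row $a$, we now have, for every $a$,
$$\alpha_a'=R\alpha_a+\gamma_a,\qquad\gamma_{ai}=\omega_a\cdot\mathbf t_i+\Big(1-\sum_lR_{il}\Big)\theta_a .\tag{6}$$

### B.3 AFFINE SYMMETRIES ARE PERMUTATIONS

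We first eliminate the labels.

**Lemma 3.** *For each active row $a$, there is a $\mathcal G$-invariant polynomial $U(F)$ that depends on row $a$ and satisfies*
$$U(\cos\alpha')=c\,U(\cos\alpha)\qquad\text{for all }\alpha\in\mathbb R^{M\times n},\tag{7}$$
*where $\alpha'$ is given by (6) and $c\ne0$ is a constant.*

*Proof.* For each degree $D$, consider the space of polynomials $\Pi$ of degree at most $D$ such that $\Pi(\tau(F,y))=0$ identically in $y$. It is the kernel of a matrix with entries in $\mathbb R(F)$. Let $\mathcal C\subset\mathbb R(F)$ be the set of entries of the reduced echelon bases of these kernels, over all $D$.

The kernels are unchanged by $F\mapsto FQ$ for $Q\in\mathcal G$. So each $\chi\in\mathcal C$ is $\mathcal G$-invariant. Next fix a generic $X$ and let $y$ range over an open set. Then $X'$ stays fixed, $y'$ ranges over an open set, and $\tau(F,y)=\tau(F',y')$. The kernels at $F$ and $F'$ therefore agree, and $\chi(F')=\chi(F)$. Let $N$ be a common denominator of the entries of $R$. By Lemma 1, the identity $\chi(\cos\alpha')=\chi(\cos\alpha)$ extends to free $\alpha$.

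We claim that some $\chi\in\mathcal C$ depends on $F_{ai}$. Suppose not. Choose components $\tau_1,\dots,\tau_r$ of $\tau$ that form a transcendence basis of $\mathbb R(F)(\tau)$ over $\mathbb R(F)$. Their $y$-gradients are independent, so they are annihilated by some derivation
$$\partial=\partial/\partial F_{ai}-\textstyle\sum_lc_l\,\partial/\partial y_l,\qquad c_l\in\mathbb R(F,y).$$
Every other component $\tau_u$ satisfies a nontrivial equation $\Pi(\tau_1,\dots,\tau_r,\tau_u)=0$. Its coefficients can be taken in $\mathbb R(\mathcal C)$, because the kernels above are defined over that field. Choose such a $\Pi$ of least degree in $\tau_u$. Since $\partial$ annihilates $\mathbb R(\mathcal C)$, differentiating gives $\partial\tau_u=0$. Thus $v_{ai}=0$, a contradiction.

Write this $\chi$ as $U_1/U_2$ in lowest terms. Replacing $\chi$ by $1/\chi$ if needed, we may assume that $U_1$ depends on row $a$. The compact group $\mathcal G$ multiplies $U_1$ by real scalars, which must be $\pm1$. So $U=U_1^2$ is invariant.

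Regard $\cos\alpha$ and $\cos\alpha'$ as Laurent polynomials in $e^{\mathrm i\alpha/N}$. Both substitutions have finite fibers on the complex torus. The common zero set of $U_1$ and $U_2$ therefore keeps codimension at least two, and they stay coprime after either substitution. By unique factorization, $U_1(\cos\alpha')$ equals $U_1(\cos\alpha)$ times a constant and a monomial. Both Fourier supports are symmetric about zero, so the monomial is $1$. □

**Proposition 3.** *Every local symmetry permutes the inputs by a fixed permutation.*

*Proof.* Take $a$ and $U$ as in Lemma 3. Let $S\subset\mathbb Z^n$ be the set of frequencies of $U(\cos\alpha)$ in the variable $\alpha_a$. It is finite, contains a nonzero vector, and is invariant under sign changes of coordinates and under the permutations in $\mathcal G$. Hence $\sum_{v\in S}vv^{\mathrm T}$ is a positive multiple of the identity. By (7), $R^{\mathrm T}S=S$, so $R$ is orthogonal.

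*The longest vectors of $S$.* Assign to each monomial of $U$ its degrees $(D_1,\dots,D_m)$ in the $m$ machine blocks of row $a$. Choose an occurring multidegree $D$ of largest Euclidean norm. Every $v\in S$, with blocks $v^{(j)}$, satisfies
$$\|v\|_2^2\le\sum_j\|v^{(j)}\|_1^2\le\|D\|_2^2 .\tag{8}$$

The component of $U$ of multidegree $D$ is invariant under orthogonal transformations within machines. Take a point where it is nonzero, and rotate each block of row $a$ onto its first coordinate $i_j$. This shows that $\prod_jF_{ai_j}^{D_j}$ has a nonzero coefficient, as a polynomial in the other rows. By the maximality of $D$, no other monomial in row $a$ contributes the frequency $\sum_jD_je_{i_j}$. So that frequency lies in $S$, and the bound (8) is attained. Consequently every longest vector of $S$ has at most one nonzero entry in each block.

*The linear part.* Let $\Lambda$ be the lattice generated by the longest vectors, and let $\kappa$ be the greatest common divisor of their entries. Then $R^{\mathrm T}\Lambda=\Lambda\subset\kappa\mathbb Z^n$. Transposing a nonzero entry with a zero entry of the same block, and using the symmetries of $S$, shows that $\kappa(e_i\pm e_l)\in\Lambda$ whenever $i\ne l$ share a machine.

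Therefore $u_\pm=R^{\mathrm T}(e_i\pm e_l)$ are orthogonal integer vectors of squared length $2$. Their supports are equal or disjoint. If they were disjoint, exactly four integer vectors of squared length $2$ would have inner product $1$ with both. But the vectors $R^{\mathrm T}(e_i\pm e_{l'})$, for the other indices $l'$ of that machine, give $2(k-2)\ge6$ such vectors. So the supports are equal, and $R^{\mathrm T}e_i=(u_++u_-)/2$ is a signed coordinate vector. Thus $R$ is a signed permutation matrix. Let $\varepsilon_i$ be the sign in its row $i$.

*The signs and translations.* By (7), $U(\cos\alpha')$ is invariant under $\alpha'_{ai}\mapsto2\gamma_{ai}-\alpha'_{ai}$. It is also even in $\alpha'_{ai}$, so it is invariant under translation by $2\gamma_{ai}$. It is a nonconstant trigonometric polynomial in that variable, so $\gamma_{ai}=\pi q_{ai}$ with $q_{ai}\in\mathbb Q$.

This holds for every active row. Combining (4) and (6) gives
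$$\sum_{a\in\mathcal A}\nu_a\big((1-\varepsilon_i)\theta_a/\pi-q_{ai}\big)=0 .$$
By (1), $\varepsilon_i=1$ and $q_{ai}=0$ for all $a\in\mathcal A$. Then $\omega_a\cdot\mathbf t_i=0$ for all $a\in\mathcal A$, so $\mathbf t_i=0$. □

### B.4 PROOF OF THEOREM 3

*Proof.* If $\ell>nd$, then $T$ is nonconstant by Proposition 1. Part (i) follows from Lemma 2 and Proposition 3.

Now let $\ell<nd$. At almost every data set, the fiber of $T$ is locally a manifold with tangent space $\ker dT$. The projection of this kernel to the input coordinates has dimension at least $nd-\ell>0$. The dimension of its projection to the coordinates of $\mathbf x_i$ is almost everywhere constant, and by symmetry it does not depend on $i$. It is therefore positive for every $i$.

A real vector space is not a finite union of proper subspaces, so some tangent vector moves every input. The true inputs are distinct almost everywhere. A curve in the fiber with this tangent therefore gives arbitrarily close data sets that contain none of them. □

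## C APPENDIX: PROOF OF THEOREMS 1 AND 2

We compute leakage dimensions with $F$ free. Each rank condition below is Zariski open, so one example proves that it holds generically. Note that $(m-1)k\ge M$.

For a $q$-dimensional subspace $V\subset\mathbb R^M$, the equation $\Delta V=0$ imposes
$$N(q)=qM-q(q-1)/2$$
independent conditions on a symmetric matrix $\Delta$.

**Lemma 4.** *The following hold generically.*

*(a) The vectors $g^0,\dots,g^{M-1}$ are independent, and so are $w^1,\dots,w^M$.*

*(b) If $2p\le\min(k,M)$ and $V=[w^1,\dots,w^{p-1},\beta_1^0,\dots,\beta_1^{p-1}]$, then $[F_1^{\mathrm T}V,\mathbf y_1]$ has rank $2p$.*

*(c) The map $(F,y)\mapsto(H,P,b)$ is a submersion into the space of triples consisting of two symmetric matrices and a vector.*

*Proof.* From (2), $g^t=-(I-HP)^tb$ and $w^{t+1}-w^t=-Pg^t$.

Set $F_1=0$ and $\mathbf y_1=0$. Let $M$ of the remaining columns be nonzero multiples of $e_1,\dots,e_M$, with label $1$, and let the others be zero. All $H_j$ are then diagonal, and $b$ has no zero entry. In coordinate $a$, one machine has diagonal entry $\lambda z_a$, with $z_a>1$ arbitrary, and the others have $\lambda$. Hence
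$$P_{aa}=\frac{m-1+z_a^{-1}}{m\lambda},\qquad(I-HP)_{aa}=u(z_a),\qquad u(z)=-\frac{m-1}{m^2}\,(z+z^{-1}-2).$$
Distinct $z_a$ give distinct $u(z_a)$, and (a) follows from the Vandermonde determinant.

For (b), consider the $2p-1$ functions
$$u(z)^t\quad(0\le t\le p-1),\qquad(m-1+z^{-1})\,u(z)^t\quad(0\le t\le p-2).$$
They are linearly independent. Indeed, subtracting from a relation its image under $z\mapsto1/z$ removes the first group and forces the coefficients of the second to vanish. So $V$ has rank $2p-1$ for suitable $z_a$. Since $k\ge2p$, there are $F_*,\mathbf y_*$ such that $[F_*^{\mathrm T}V,\mathbf y_*]$ has rank $2p$. By continuity, $(F_1,\mathbf y_1)=\epsilon(F_*,\mathbf y_*)$ gives (b) for small $\epsilon\ne0$.

For (c), partition $[M]$ into $\lceil M/k\rceil$ sets of size at most $k$. For each set $I$ and each $z\in\{2,3\}$, use one machine whose nonzero columns are multiples of $e_a$, $a\in I$. Scale them so that $H_j$ has diagonal entries $\lambda z$ on $I$ and $\lambda$ elsewhere.

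For $a\in I$ and any $c$, perturbing one feature changes $H_j$ in the direction $e_ae_c^{\mathrm T}+e_ce_a^{\mathrm T}$. It changes $H_j^{-1}$ by $-1/((H_j)_{aa}(H_j)_{cc})$ times as much. This ratio differs for $z=2$ and $z=3$, so $H_{ac}$ and $P_{ac}$ can be varied independently. Finally, $F$ has rank $M$, so $b$ can be varied freely through $y$. □

*Proof of Theorem 1.* Fix generic data for machines $2,\dots,m$. The messages of machine 1 are then rational functions of $(H_1,b_1)$, so they form a symmetric view $\tau$ of a single machine. Each broadcast is a function of its earlier messages. By induction on $t$, a variation of $(F_1,\mathbf y_1)$ lies in $\ker d\tau$ exactly when
$$\delta b_1=0,\qquad\delta H_1\,V=0 .$$

We claim that these $M+N(2p-1)$ conditions are independent. Identify $V$ with its column space. A dependence would give a vector $u$ and a symmetric matrix $S$, not both zero, with
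$$SV^\perp\subset V,\qquad u\mathbf y_1^{\mathrm T}+SF_1=0 .$$
Then $S$ vanishes on $W=F_1(\mathbf y_1^\perp)$. Lemma 4(b) says that $V\cap W^\perp=0$, or equivalently $V^\perp+W=\mathbb R^M$. Hence the range of $S$ lies in both $V$ and $W^\perp$. So $S=0$ and then $u=0$, which proves the claim.

The view contains $g_1^0=-b_1$ and depends on $\mathbf y_1$ only through $b_1$. Its rank in the labels is therefore $\min(k,M)$, and
$$\ell(\tau)=M+N(2p-1)-\min(k,M)=\ell_{\rm S}.$$
By Lemma 1 and Fubini's theorem, Theorem 3 applies to each machine for almost every data set.

Two data sets have the same server view exactly when each machine gives the same answers to the broadcasts in that view. The machines can thus be replaced one at a time or all together, which proves both statements about the inputs. If $k\le M$, then $F_j$ has full column rank almost everywhere, and $b_j$ determines the labels. □

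*Proof of Theorem 2.* Both views are symmetric. They contain $w^1=Pb$ and depend on $y$ only through $b$, so their rank in the labels is $M$.

For the broadcast view, a variation lies in the kernel exactly when
$$\delta b=0,\qquad\delta H\,[w^1,\dots,w^{p-1}]=0,\qquad\delta P\,[g^0,\dots,g^{p-1}]=0 .$$
By Lemma 4(a) and (c), its leakage dimension for $p\le M+1$ is
$$N(p-1)+N(\min(p,M))=(2p-1)M-(p-1)^2 .$$

The model view is linearly equivalent to $(w^1,Aw^1,\dots,A^{p-1}w^1)$, where $A=I-PH$. The map $(H,P)\mapsto PH$ is a submersion into the space of all $M\times M$ matrices when $P=I$ and $H$ is diagonal with distinct entries. By Lemma 4(c), the values of $(A,w^1)$ therefore contain an open set. A matrix can be prescribed freely on $p-1\le M$ independent vectors, so the view has rank $pM$. Its leakage dimension is $(p-1)M$.

Theorem 3 now gives all statements except the one about the partition. For that statement, note that $\ell>nd$ forces $p\ge2$. By Proposition 3, a local symmetry replaces $F$ by a fixed column permutation $F'$, and it preserves $w^1$ and $w^2-w^1=Aw^1$. As $y$ varies with $X$ fixed, $w^1$ fills an open set. Hence $A(F')=A(F)$. Since $H(F')=H(F)$, we obtain $P(F')=P(F)$, and by Lemma 1 this holds for every $F$.

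Take $F$ with exactly two nonzero entries, equal to each other and both in row 1. For some $c>0$, the value of $mP_{11}-(m-2)/\lambda$ is
$$\frac1{\lambda+2c}+\frac1\lambda\quad\text{if the two columns share a machine},\qquad\frac2{\lambda+c}\quad\text{otherwise}.$$
These values differ by strict convexity. The permutation therefore preserves the relation of sharing a machine, and Lemma 2 completes the proof. □
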